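# Tight Proximal Lower Bounds for Poisson Likelihood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Poisson likelihoods are usually optimized by methods that access the penalty only through its proximal operator. After $T$ iterations, the Composite Mirror Prox method of He, Harchaoui, Wang and Song has error of order $RS/T$, where $R$ and $S$ bound the primal and dual solutions. The product $RS$ can be much larger than the number of counts, and one may hope to remove it with a better algorithm or a better Bregman distance.

We show that this cannot be done, even for denoising with counts in $\{0,1\}$. Every deterministic method making $T$ proximal calls has worst-case error $\Omega(RS/T)$. This holds even if it picks a new permutation-invariant distance generating function at each call. The same bound holds for randomized methods that use the Euclidean, entropy, Tsallis or Burg setups.

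With the Euclidean and entropy setups in dimension $n$, no deterministic method has a finite error guarantee before about $n/3$ calls. As a consequence, approximating one reverse information projection takes linearly many information projections, which is tight up to a factor $\log\log n$.

## 1 Introduction

The subject of this paper is the penalized Poisson likelihood problem

$$\min_{x\in\mathbf R^n_+}\ f(x):=s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx)+h(x),\tag{1}$$

with nonnegative data and a convex homogeneous penalty $h$. In many applications the likelihood is cheap, and the proximal operator of $h$ takes most of the running time.

- *Photon-limited imaging.* The proximal operator of a total variation or frame-based penalty needs an inner iterative solver [6].
- *Temporal recommendation.* The likelihood separates over user-item pairs, while each proximal step for the nuclear norm needs a singular value decomposition [8].

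He, Harchaoui, Wang and Song [8] solve a saddle point form of (1) by Composite Mirror Prox (CMP). Their error bound has the form $\|A\|RS/T$, where $A$ has rows $a_i^T$ and $R,S$ are primal and dual radii. They also recommend fitting the Bregman distance to the problem, and they use the entropy in their experiments.

Without a penalty, the EM algorithm has error at most $(\log n)/T$ per count, whatever the data (see [18]). It is therefore natural to ask whether some algorithm, in some proximal setup, avoids the factor $RS$ for general penalties.

**Related work.** Lower bounds for bilinear saddle point problems [16] hide the matrix and count matrix-vector products. Lower bounds under relative smoothness [5, 1] hide the smooth term and count gradients. Neither kind applies when the likelihood is known and only the penalty is hidden. Woodworth and Srebro [17] treat exact proximal oracles, but only Euclidean ones, and their adversary chooses every term of the objective. Other bounds concern weaker oracles, namely linear minimization [11] and weak proximal oracles [7]. On the algorithmic side, the alternatives to CMP include proximal gradient steps with the Burg entropy [2] and Frank–Wolfe methods [12, 19]. We know of no earlier lower bound on the number of exact Bregman proximal calls needed to solve (1).

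We borrow several standard devices: the resisting oracle [15], the simplex that reveals one vertex per call [11], increasing offsets against random queries [14], and a "wall" that absorbs large queries [3]. The main new ingredient is a majorization argument that handles all permutation-invariant setups at once.

*Table 1: Proximal calls needed for constant error per count, with $m$ unit counts among $n$ pixels and a conic penalty. Here $\kappa=RS/m$.*

| Result | Setups | Methods | Calls |
|---|---|---|---|
| CMP [8] | Euclidean | deterministic | $O(\kappa)$ |
| Frank–Wolfe [12], Prop. 6.2 | entropy | deterministic | $O(m\log\log m)$ |
| Theorem 4.1 | all symmetric | deterministic | $\Omega(\kappa)$ and $\Omega(m)$ |
| Theorem 5.1 | all regular | randomized | $\Omega(\kappa)$ |
| Theorem 6.1 | Euclidean, entropy | deterministic | $\Omega(n)$ |

**Main contributions.** We prove that the guarantee of CMP is optimal in the number of proximal calls, up to an absolute constant, over all permutation-invariant setups together. This remains true when the penalty is a seminorm. We then extend the lower bound to randomized methods in the standard setups. Finally, we determine the deterministic cost of computing a reverse information projection from information projections, up to a factor $\log\log n$.

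## 2 Penalized Poisson Denoising and the Proximal Oracle

**Problem statement.** Our hard instances are denoising problems. Each pixel of a known set $V\subset\{1,\dots,n\}$, with $|V|=m$, has count one. All other pixels have count zero. Thus

$$f(x)=\mathbf 1^Tx-\sum_{l\in V}\log x_l+h(x).\tag{2}$$

This is (1) with $\|A\|=1$. We write $x_*$ for a minimizer and $f_*$ for the minimum.

**Assumptions.** The penalty $h:\mathbf R^n_+\to[0,\infty]$ is closed, convex and positively homogeneous. A method knows $V$, has unlimited computing power, and outputs a point of $\mathbf R^n_+$. It learns about $h$ only through *proximal calls*. A call submits a function $\omega$ and a vector $\xi\in\mathbf R^n$, and receives

$$\mathop{\rm argmin}_{x\ge0}\ \{\Psi(x)+h(x)\},\qquad \Psi(x):=\omega(x)+\langle\xi,x\rangle,\tag{3}$$

or a report that no minimizer exists. The distance generating function $\omega$ is closed, strictly convex on its domain, and finite on $\mathbf R^n_{++}$. It may change from call to call. Stepsizes and Bregman centers are absorbed into $\omega$ and $\xi$.

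- A call is *symmetric* if $\omega$ is invariant under permutations of the coordinates.
- A call is *regular* if $\omega(x)=\sum_l\phi(x_l)$, where $\phi''$ is continuous, positive and nonincreasing on $(0,\infty)$, and $\phi''(2t)\ge\phi''(t)/4$.

Regular kernels include $t^p$ for $1<p\le2$, $t\log t$, $-t^p$ for $0<p<1$, $-\log t$, and their positive combinations.

**Saddle point reformulation.** As in [8], we have $f(x)=\sup_{y>0}\Phi(x,y)$ with

$$\Phi(x,y)=\mathbf 1^Tx+h(x)+\sum_{l\in V}(1+\log y_l-y_lx_l).$$

The dual solution is $y_*=(1/x_{*,l})_{l\in V}$. All norms below are Euclidean. Define

$$\mathrm{Err}_S(x)=\sup\{\Phi(x,y):y>0,\ \|y\|\le S\}-f_*\ \le\ f(x)-f_*.$$

Run Euclidean CMP from the origin with primal weight $\alpha$ and stepsize $\sqrt\alpha$. After $T$ iterations, that is, $2T$ calls, its averaged iterates satisfy [8, 9]

$$\Phi(x_T,y)-\Phi(x,y_T)\le\frac{\alpha\|x\|^2+\|y\|^2}{2\sqrt\alpha\,T}\qquad\text{for all }x\ge0,\ y>0.$$

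If $\|x_*\|\le R$, the choice $\alpha=S^2/R^2$ gives

$$\mathrm{Err}_S(x_T)\le RS/T.\tag{4}$$

The left side equals the objective error whenever the best response to $x_T$ has norm at most $S$. We prove our matching lower bounds for $\mathrm{Err}_S$, so they hold for the objective error too.

## 3 Notations and Preliminaries

We write $\bar x=\mathbf 1^Tx/n$, $x(B)=\sum_{l\in B}x_l$ and $x^-=\max(-x,0)$. The indicator $\iota_K$ is zero on $K$ and infinite elsewhere. From now on,

$$R=9m/\sqrt n,\qquad S=3n/\sqrt m,\qquad\text{so that}\qquad RS=27\,m\sqrt{n/m}.$$

These radii are known to the method. All proofs are in the appendices.

**Lemma 3.1.** *Let $h=\iota_K$ for a closed convex cone $K$.*

*(a) Suppose $x_*$ is a nonnegative combination of vectors $a$ that satisfy*

$$1\le\bar a\le3,\qquad\|a\|\le9\sqrt n,\qquad a_l\ge1\ \text{ for }l\in V.\tag{5}$$

*Then $\|x_*\|\le R$ and $\|y_*\|\le S$.*

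*(b) Suppose $V$ splits into two equal halves on which $x\ge0$ has means at most $\mu_1\bar x$ and $\mu_2\bar x$, with $\mu_1,\mu_2\ge1$. Suppose some positive $z\in K$ has geometric mean at least $\mu\bar z$ on $V$. Then*

$$\mathrm{Err}_S(x)\ge m\log\big(\mu/\sqrt{\mu_1\mu_2}\big).$$

We state the theorems for indicator penalties. The next lemma converts these into finite penalties.

**Lemma 3.2.** *Let $K$ be a closed convex cone containing a positive vector. Consider a finite run of a method on $h=\iota_K$ that ends with $\mathrm{Err}_S\ge m$. For all large $\lambda$, the penalty $h=\lambda\,\mathrm{dist}(\cdot,K)$ produces the same run, $x_*$ remains optimal, and $\mathrm{Err}_S\ge m$ still holds.*

**Majorization.** We use a classical theorem of Hardy, Littlewood, Pólya and Rado [13]. If $\sum_l\varphi(x'_l)\le\sum_l\varphi(x_l)$ for every convex $\varphi:\mathbf R\to\mathbf R$, then $x'$ is a convex combination of permutations of $x$. In that case $\omega(x')\le\omega(x)$ for every symmetric convex $\omega$.

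## 4 Lower Bounds for Symmetric Proximal Setups

**The construction.** We build a cone with generators $a_1,\dots,a_N$, each of which brightens one counted pixel. A good solution has to mix most of them. We arrange that the answer to call $j$ uses only $a_1,\dots,a_j$.

The difficulty is that a symmetric convex function also favors mixing. To cancel this effect, we give the $j$-th counted pixel a hidden *twin*. If $a_j$ has weight $q$ and the later generators have total weight $P$, the pixel and its twin rise in proportion to $(q,\,q+2P)$. Moving all the later weight onto $a_j$ changes this pair to $(q+P,\,q+P)$. So concentrating the weights makes the image flatter.

**Theorem 4.1.** *Let $T\ge1$, $m=2T$ and $n=m\,(128T(T+2)+2)$. For every deterministic method making $T$ symmetric calls, there is a polyhedral cone $K$ such that, with $h=\iota_K$, we have $\|x_*\|\le R$ and $\|y_*\|\le S$, and the output $x$ satisfies*

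$$f(x)-f_*\ \ge\ \mathrm{Err}_S(x)\ \ge\ m\ \ge\ \frac{RS}{540\,T}.$$

The finite penalty supplied by Lemma 3.2 is convex and positively homogeneous, but it need not be a seminorm. Seminorms are just as hard, at the cost of a dimension exponential in a power of $T$.

**Theorem 4.2.** *For every $T\ge1$ there are $m,n$ with $n/m=O(T^2)$ such that the conclusion of Theorem 4.1 holds with a linear subspace $K$, and with another absolute constant in place of $540$. It therefore holds for a seminorm penalty $\lambda\,\mathrm{dist}(\cdot,K)$.*

**Remark 1.** Both theorems match (4). In the worst case, no algorithm and no sequence of symmetric setups improves on Euclidean CMP by more than a constant factor. Since $n=O(T^3)$ in Theorem 4.1, it also rules out reaching constant error per count with polylogarithmically many calls.

**Remark 2.** Some restriction on $\omega$ is necessary. The function $\omega(x)=\tau\|x\|^2-\sum_{l\in V}\log x_l$ solves (2) in one call, with an error that vanishes as $\tau\to0$. That call is as hard as the original problem.

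## 5 Lower Bounds for Randomized Methods

A random query can reach the late generators of the previous construction directly. To prevent this, we replace pixels by random blocks and add generators that absorb the fluctuations of the query.

**Theorem 5.1.** *For every $T\ge1$ there are $m,n$, polynomial in $T$ and with $n/m=O(T^2)$, with the following property. For every randomized method making $T$ regular calls, there is a closed convex cone $K$ such that, with $h=\iota_K$, we have $\|x_*\|\le R$ and $\|y_*\|\le S$, and with probability at least $3/4$ the output satisfies*

$$f(x)-f_*\ \ge\ \mathrm{Err}_S(x)\ \ge\ m\ =\ \Omega(RS/T).$$

**Remark 3.** The theorem assumes neither a span condition nor a bound on the queries. By Lemma 3.2, it holds with probability $2/3$ for a finite penalty. It applies to the randomized block method of [8] in its Euclidean and entropy setups. Sampling dual blocks may make iterations cheaper, but it cannot improve the worst-case order of the number of proximal calls.

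## 6 Application: Information Projections

For the two setups used in [8], the obstruction is linear in the dimension, even when every pixel has the same count.

**Theorem 6.1.** *Let $m=n\ge3T+7$ and $E>0$. Consider a deterministic method making $T$ calls, each with $\omega$ a positive multiple of $\|x\|^2$ or of $\sum_lx_l\log x_l$. There is a polyhedral cone $K$, generated by positive vectors, such that with $h=\iota_K$ the output satisfies $f(x)-f_*\ge En$.*

Let $\mathcal P$ be the set of probability vectors in $K$, and let $u$ be the uniform distribution. For $p\in\mathcal P$ and a positive probability vector $r$,

$$\sum_ltp_l\log(tp_l/r_l)=t\,\mathrm{KL}(p\|r)+t\log t,\qquad \min_{t>0}f(tp)=n+n\,\mathrm{KL}(u\|p).$$

So an entropy call returns a multiple of the *information projection* $\mathop{\rm argmin}_{p\in\mathcal P}\mathrm{KL}(p\|r)$. Problem (2) asks for the *reverse information projection* of $u$ [4]. By Theorem 6.1, no deterministic method can approximate the latter within a prescribed additive error using at most $(n-7)/3$ of the former.

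The following upper bound is Khachiyan's Frank–Wolfe argument [12], written for this oracle (see also [19]).

**Proposition 6.2.** *Let $h=\iota_K$ for a closed convex cone containing a positive vector. Then $m+1$ entropy calls give objective error at most $m\log(2m)$. For $0<\varepsilon\le1$, a total of $O(m\log\log(3m)+m/\varepsilon)$ entropy calls give error at most $\varepsilon m$.*

**Remark 4.** The deterministic cost of obtaining any finite guarantee is therefore $\Theta(n)$ information projections. For constant error, it lies between $\Omega(n)$ and $O(n\log\log n)$. The proposition also shows that Theorem 4.1 is tight in $m$, up to a factor $\log\log m$.

## 7 Conclusion

When the penalty is available only through a symmetric proximal setup, the Composite Mirror Prox bound for Poisson models is optimal up to a constant. A better guarantee has to use further properties of the instance, or a proximal operator that weights the pixels unequally. Our results are oracle bounds, so they do not concern any single fixed penalty such as the nuclear norm. We leave open whether Theorem 5.1 extends to all symmetric setups, and whether Theorem 6.1 extends to randomized methods.

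---

# Supplementary Material

**Outline.** Appendix A proves the preliminary lemmas. Appendices B, C and D prove Theorems 4.1, 4.2 and 5.1. Appendix E proves the results on information projections.

## A Proofs of the Preliminary Lemmas

*Proof of Lemma 3.1.* (a) Optimality along the ray through $x_*$ gives $\mathbf 1^Tx_*=m$, as in [8]. By (5), the coefficients of the combination then sum to a number in $[m/(3n),\,m/n]$. Hence $\|x_*\|\le9m/\sqrt n$, and $x_{*,l}\ge m/(3n)$ on $V$.

(b) Put $y_l=n/(m\mu_i)$ on the $i$-th half. Then $\|y\|\le S$ and $\sum_{l\in V}y_lx_l\le\mathbf 1^Tx$. Therefore

$$\Phi(x,y)\ge m+m\log(n/m)-m\log\sqrt{\mu_1\mu_2}.$$

Rescaling $z$ to total mass $m$ gives $f_*\le m+m\log(n/m)-m\log\mu$. Subtracting proves the claim. ∎

*Proof of Lemma 3.2.* Extend $\Psi$ by $+\infty$ outside the orthant. It is continuous at a point of $K$. Hence a minimizer $x$ over $K$ has a subgradient $G\in\partial\Psi(x)$ such that $-G$ is normal to $K$ at $x$. If $\lambda\ge\|G\|$, then $-G$ is a subgradient of $\lambda\,\mathrm{dist}(\cdot,K)$ at $x$, so the answer is unchanged. The same argument applies to $x_*$.

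If $\Psi$ has no minimizer over $K$, it has a nonzero recession direction in $K$. Along this direction, $\Psi$ decreases strictly and the distance to $K$ does not increase. So there is still no minimizer.

Finally, an output in $K$ keeps its error. For an output outside $K$, the error tends to infinity with $\lambda$. ∎

In the proofs below we may assume that the output $x$ lies in $K$, since its error is otherwise infinite. In Appendices C, D and E we append a call number $T+1$, with $\omega=\frac12\|\cdot\|^2$ and $\xi=-x$. The answer to this call is $x$ itself.

## B Proof of Theorem 4.1

**Lemma B.1.** *Given at most $p$ vectors in $\mathbf R^{pL+1}$, there is a vector orthogonal to all of them that has one entry equal to $1$ and all other entries in $[-1/L,1/L]$.*

*Proof.* Use the given vectors as the rows of a matrix. Among its columns, choose a basis of their span with maximal volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. Delete the basis and repeat, $L$ times in all. Some column survives, and it has $L$ such representations on disjoint sets of columns. Averaging them gives the required linear relation. ∎

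**The adversary.** Let $N=m=2T$, $H=16N$ and $L=4H$. Split the pixels outside $V$ into blocks $U_1,\dots,U_N$ of size $L(T+2)+1$.

When call $j$ submits $\xi^j$, choose:

- a pixel $v_j\in V\setminus\{v_1,\dots,v_{j-1}\}$ at which $\xi^j$ is smallest;
- a vector $\theta_j$ as in Lemma B.1, supported on $U_j$ and orthogonal to $\mathbf 1,\xi^1,\dots,\xi^j$.

Define

$$a_k=\mathbf 1+H\Big(e_{v_k}+\theta_k+2\sum_{i<k}\theta_i\Big),\qquad K_j=\mathrm{cone}(a_1,\dots,a_j),$$

and answer call $j$ as if $h=\iota_{K_j}$.

After the method stops, name the remaining pixels of $V$ as $v_{T+1},\dots,v_N$. Choose $\theta_{T+1},\dots,\theta_N$ by Lemma B.1, orthogonal to $\mathbf 1$, to all the $\xi^j$, and to the output. Put $K=K_N$. Every entry of every $a_k$ is at least $1-2H/L=1/2$.

**The answers are correct for $K$.** Fix $j\le T$ and $x=\sum_kq_ka_k$ with $q\ge0$. Put $b=\sum_kq_k$ and $P=\sum_{k>j}q_k$, and let

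$$x'=\sum_{k<j}q_ka_k+(q_j+P)a_j\in K_j.\tag{6}$$

It suffices to show that $\Psi(x')\le\Psi(x)$ for the function $\Psi$ of call $j$. The linear term does not increase, because

$$\langle\xi^j,a_k-a_j\rangle=H(\xi^j_{v_k}-\xi^j_{v_j})\ge0\qquad\text{for }k>j.$$

The vectors $(x-b\mathbf 1)/H$ and $(x'-b\mathbf 1)/H$ have the same sum. They differ only in the following entries.

| Entry | From $x$ | From $x'$ |
|---|---|---|
| $v_j$ | $q_j$ | $q_j+P$ |
| the unit entry of $\theta_j$ | $q_j+2P$ | $q_j+P$ |
| any other $l\in U_j$ | $(q_j+2P)\theta_{j,l}$ | $(q_j+P)\theta_{j,l}$ |
| $v_k$ and $U_k$, for $k>j$ | some value | $0$ |

Let $\varphi$ be convex. Since the sums agree, we may subtract a supporting line and assume $\varphi\ge0=\varphi(0)$. For the first two rows, convexity gives

$$2\varphi(q_j+P)\le\varphi(q_j)+\varphi(q_j+2P).$$

In the last two rows, each entry moves toward zero, so $\varphi$ does not increase. By the majorization theorem, $\omega(x')\le\omega(x)$.

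**The error.** Write the output as $x=\sum_kq_ka_k$ with $q\ge0$. Then

$$0=\langle x,\theta_{T+1}\rangle=H\Big(q_{T+1}+2\sum_{k>T+1}q_k\Big)\|\theta_{T+1}\|^2,$$

so $x\in K_T$. Each of $a_1,\dots,a_T$ has mean $33$ on $\{v_1,\dots,v_T\}$ and mean $1$ on the other half of $V$. Also, $\bar a_k=1+H/n\in[1,17/16]$.

The vector $z=\frac1N\sum_ka_k$ equals $17$ on $V$. Lemma 3.1(b) gives

$$\mathrm{Err}_S(x)\ge m\log(16/\sqrt{33})>m.$$

For the radii, note that $\|\theta_k\|^2\le1+(T+2)/L\le2$ and $n\ge32N^3$. Hence $\|a_k-\mathbf 1\|^2\le8NH^2\le64n$, and (5) holds. Finally, $n/m\le400T^2$ gives $RS\le540\,Tm$. ∎

## C Proof of Theorem 4.2

The coefficients $q_k$ may now be negative, so each query has to be balanced exactly. Let

$$N=2(T+1),\qquad H=16N,\qquad M=H^2,\qquad J=2M(T+1).$$

Choose an integer $L$ with $(L/(L-1))^J\le1.01$. Put $m=NML^J$ and $n=2Mm$. View a vector of $\mathbf R^n$ as a pair of $m\times M$ matrices, and let $V$ be the first column of the first matrix.

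**Packets.** A *packet* is a set $I$ of rows, together with a weight vector $g\in\mathbf R^m_+$ supported on $I$ and of total mass $|I|$. Its *$c$-average* is $\langle c,g\rangle/|I|$. We start with the $m$ singleton packets.

Given a vector $c$ and $pL$ disjoint packets of equal size, we can merge them into $p$ packets with equal $c$-averages. Sort the packets by $\langle c,g\rangle$, and let group $i$ consist of those ranked $i,i+p,\dots,i+(L-1)p$. Let $g_i'$ be the sum of the weights in group $i$ without its last packet, and let $g_i''$ be the sum without its first. The ordering gives

$$\langle c,g_i'\rangle\le\langle c,g_p'\rangle\le\langle c,g_i''\rangle.$$

So some convex combination of $g_i'$ and $g_i''$ has inner product $\langle c,g_p'\rangle$ with $c$. Multiply this combination by $L/(L-1)$ and use it as the weight on the union of the group. Any average that was common to all the old packets is preserved.

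**The adversary.** At call $j\le T+1$, merge the unassigned packets once for each of the $2M$ columns of $\xi^j$. Then take unions of unassigned packets to form $M$ packets of $L^J$ rows each. Assign these to level $j$, and call their weights $g_{j,1},\dots,g_{j,M}$. After the last call, form the remaining levels from the remaining packets.

All weights are at most $1.01$. For each column $c$ of $\xi^j$, the number $\langle c,g_{k,p}\rangle$ is the same for all $k\ge j$ and all $p$.

With $\chi_p=e_p-\mathbf 1/M\in\mathbf R^M$, define

$$\alpha_k=\Big(\sum_pg_{k,p}\chi_1^T,\ 0\Big),\qquad\theta_k=\Big(0,\ \sum_pg_{k,p}\chi_p^T\Big),\qquad a_k=\mathbf 1+H\Big(\alpha_k+\theta_k+2\sum_{i<k}\theta_i\Big).$$

Answer call $j$ using $K_j=\mathrm{span}(a_1,\dots,a_j)$, and let $K=K_N$.

**The answers are correct for $K$.** For $k\ge j$, the value $\langle\xi^j,\alpha_k\rangle$ does not depend on $k$. Also, $\langle\xi^j,\theta_k\rangle=0$ because $\sum_p\chi_p=0$. So the map (6) preserves the linear term of call $j$ for all real $q$.

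The $2N$ vectors $\alpha_k,\theta_k$ have disjoint supports and zero sums, and $\theta_k$ is a rearrangement of $\alpha_k$. The map (6) averages the corresponding entries on the supports of $\alpha_j$ and $\theta_j$. On each later support, it replaces the entries by their mean. Thus $x'$ is an average of permutations of $x$. It is nonnegative when $x$ is, and $\omega(x')\le\omega(x)$.

**The error.** The $a_k$ are positive, with $\bar a_k=1$ and $\|a_k-\mathbf 1\|^2\le4.04H^2m=2.02n$. They satisfy (5).

The output $x$ lies in $K_{T+1}$. On the half of $V$ that belongs to levels $1,\dots,T+1$, its mean is $(1+32(1-1/M))\bar x\le33\bar x$. On the other half, its mean is $\bar x$.

Let $g=\sum_{k,p}g_{k,p}$, which has mean one. On $V$, the entries of $z=\frac1N\sum_ka_k$ are at least $1+15.9g_i$. Concavity gives

$$\log(1+15.9g_i)\ge(g_i/1.01)\log16.9.$$

So the geometric mean of $z$ on $V$ exceeds $16$, and Lemma 3.1(b) gives $\mathrm{Err}_S(x)>m$.

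It remains to check that $x_*=\sum_kq_ka_k$ has $q\ge0$, so that Lemma 3.1(a) applies. For fixed $b=\sum_kq_k>0$, the objective is $nb-\sum_k\psi_k(q_k)$, where

$$\psi_k(t)=\sum_{i\text{ in level }k}\log\big(b+H(1-1/M)g_it\big).$$

These functions are strictly concave, and they have the same derivative at zero. If some $q_k$ were negative, we could raise the negative coefficients to zero and shrink the positive ones to keep the sum $b$. This would give a feasible point with a smaller objective. ∎

## D Proof of Theorem 5.1

**The random cone.** Let

$$N=2(T+1),\quad H=500N,\quad M=169H^2N,\quad d=M^3,\quad m=Nd,\quad n=m+8d(N+M).$$

Then $n/m=9+1352H^2$. Partition $V$ uniformly at random into blocks $B_1,\dots,B_N$ of size $d$. Independently, partition the other pixels uniformly into blocks of size $8d$, called $C_1,\dots,C_N$ and $M$ *decoys*. The generators are

$$\begin{aligned}
\text{level }0:&\quad \mathbf 1+w,&&w\ge0,\ \|w\|\le\sqrt m;\\
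\text{level }k\ge1:&\quad \Big(1+\frac kN\Big)\mathbf 1+H\Big(v+\mathbf 1_{C_k}+2\sum_{i<k}\mathbf 1_{C_i}\Big),&&0\le v\le\mathbf 1_{B_k}.
\end{aligned}$$

Let $K_j$ be the cone generated by levels $0,\dots,j$, and let $K=K_N$. These cones are closed, since the generators form a compact set of positive vectors.

Consider two distinct blocks $B,B'$ that are both among $B_j,\dots,B_N$, or both among $C_j,\dots,C_N$ and the decoys. Call $\xi$ *balanced at step $j$* if, for every such ordered pair, all but $|B|/M$ pixels $l\in B$ can be matched to distinct pixels $l'\in B'$ with $\xi_{l'}\le\xi_l$.

**Lemma D.1.** *If $\xi$ is balanced at step $j$, then a regular call with this $\xi$ has the same answer for $K_j$ as for $K$.*

*Proof.* If there is no minimizer over $K_j$, the recession argument of Appendix A shows that there is none over $K$.

Otherwise, let $x$ be the minimizer over $K_j$, and put $G_l=\phi'(x_l)+\xi_l$. Either $x$ is positive or $x=0$. In the second case $\phi'(0)$ is finite, since otherwise $\mathbf 1$ would be a descent direction.

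Optimality means that $\langle G,x\rangle=0$ and that $\langle G,a\rangle\ge0$ for all generators $a$ of levels at most $j$. We must extend this inequality to the later levels. We may assume $g:=\|G^-\|>0$. Level 0 gives

$$\mathbf 1^TG\ge\sqrt m\,g.\tag{7}$$

Each level is convex, so $x$ is a combination of one generator per level, with weights $q_0,\dots,q_j\ge0$. Put $b=\sum_{k=0}^jq_k(1+k/N)$ and $\sigma=Hq_j$.

If $q_0>0$, the vector $w$ in the level-0 generator minimizes $\langle G,w\rangle$, so $w=\sqrt m\,G^-/g$. In all cases,

$$q_0w=\Lambda G^-\quad\text{for some }\Lambda\ge0\text{ with }\Lambda g\le b\sqrt m.\tag{8}$$

Call a pixel *plain* if it lies in a decoy, or in $B_k\cup C_k$ for some $k>j$. Then

$$\begin{aligned}
x_l&=b+\Lambda G_l^-&&\text{for plain }l,\\
x_l&=b+\sigma+\Lambda G_l^-&&\text{for }l\in C_j,\\
x_l&\le b+\sigma+\Lambda G_l^-&&\text{for }l\in B_j.
\end{aligned}$$

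*Comparing pixels.* We claim that there is $\Delta\ge0$ such that, whenever $\xi_{l'}\le\xi_l$:

- (i) If $l$ is plain and $l'\in B_j$, then $G^-_{l'}\ge G^-_l-\Delta$.
- (ii) If $l'$ is plain, and $l$ is plain or in $C_j$, then $G_l\ge G_{l'}$.
- (iii) If $l'$ is plain with $x_{l'}\le2b$, and $l\in C_j$, then $G_l\ge G_{l'}+\Delta/4$.

For $x=0$, take $\Delta=0$. Otherwise, continuity gives $r\in[0,\sigma]$ and $\Delta$ with

$$\Delta=\phi'(b+r)-\phi'(b),\qquad r+\Lambda\Delta=\sigma.$$

Suppose (i) fails. Then $G_l<0$ and $x_{l'}\le x_l+r$. Since $x_l\ge b$ and $\phi''$ is nonincreasing, we get $G_{l'}\le G_l+\Delta$. This implies (i), a contradiction.

Next, let $l\in C_j$ and let $l'$ be plain. If $G_l\ge G_{l'}+\Delta$, then (ii) and (iii) hold. Otherwise $G_l^-\ge G_{l'}^--\Delta$, so $x_l\ge x_{l'}+r$ and

$$G_l-G_{l'}\ge\int_0^r\phi''(x_{l'}+t)\,dt\ge0.$$

If $x_{l'}\le2b$, the integrand is at least $\phi''(2(b+t))\ge\phi''(b+t)/4$, which proves (iii). For two plain pixels, the same argument with $\sigma,r,\Delta$ replaced by zero proves (ii).

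*Comparing blocks.* Put $\delta=g\sqrt{d/M}$ and fix $k>j$. Match $B_k$ into $B_j$. Use (i) on the matched pixels and Cauchy–Schwarz on the others to get

$$G^-(B_j)-G^-(B_k)\ge-d\Delta-\delta.\tag{9}$$

On some decoy $D$, the restriction of $G^-$ has norm at most $g/\sqrt M$. Thus $G^-(D)\le\sqrt8\,\delta$. By (8), at most $m/M\le d$ pixels of $D$ have $x_l>2b$.

For $i\ge j$, match $C_i$ into $D$. The unmatched pixels contribute at least $-\sqrt8\,\delta$ to $G(C_i)$. At least $8d-8d/M-d\ge4d$ matched pixels have a partner with $x_{l'}\le2b$. So (ii) and (iii) give

$$G(C_j)\ge d\Delta-6\delta,\qquad G(C_i)\ge-6\delta\quad\text{for }i>j.\tag{10}$$

Let $E_k$ be the minimum of $\langle G,a\rangle$ over level $k$. By (7), (9) and (10),

$$\begin{aligned}
E_k-E_j&=\frac{k-j}N\mathbf 1^TG+H\Big[G^-(B_j)-G^-(B_k)+G(C_j)+2\sum_{j<i<k}G(C_i)+G(C_k)\Big]\\
&\ge(k-j)\big(g\sqrt{d/N}-13H\delta\big)=0.
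\end{aligned}$$

Since $E_j\ge0$, the lemma follows. ∎

**All queries are balanced.** Consider the run in which call $j$ is answered using $K_j$. In this run, $\xi^j$ depends only on the random seed and on the blocks of index less than $j$. Given these, the remaining blocks form uniform partitions of the remaining pixels.

Sort the remaining pixels of $V$ by $\xi^j$, and do the same outside $V$. Let $B$ be a remaining block and $I$ an initial segment of the corresponding order. By Hoeffding's inequality for sampling without replacement [10], $|B\cap I|$ differs from its mean by more than $|B|/(2M)$ with probability at most $2e^{-d/(2M^2)}$.

Since $n\le17M^4$, the probability of any such deviation in any call is at most

$$2(T+1)\,n^2e^{-M/2}<1/4.$$

If none occurs, the $r$-th pixel of a block $B$ is preceded by at least $r-|B|/M$ pixels of any other block of the same kind. Matching in order shows that $\xi^j$ is balanced. By Lemma D.1, this run is then the true run on $K$, and its output lies in $K_{T+1}$.

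By averaging, some fixed partition has this property with probability at least $3/4$ over the seed.

**The error.** Every generator satisfies $a\ge\mathbf 1$ and $\|a\|\le2\sqrt n+H\sqrt{32m}\le3\sqrt n$. So (5) holds.

Generators of levels at most $T+1$ have mean at most $1002$ on $B_1\cup\dots\cup B_{T+1}$, and mean at most $3$ on the other half of $V$. Let $z$ be the average over $k=1,\dots,N$ of the generators with $v=\mathbf 1_{B_k}$. Then $z\ge501$ on $V$ and $\bar z\le3$. Lemma 3.1(b) gives

$$\mathrm{Err}_S(x)\ge m\log(167/\sqrt{3006})>m.\qquad∎$$

## E Proofs for Information Projections

### Proof of Theorem 6.1

After rescaling a call, we may assume that $\phi(t)=t^2/2$ or $\phi(t)=t\log t$. Let $N=T+2$. Split the pixels into $N$ *dim* pixels and $n-N\ge2N+1$ *bright* pixels. Let $H>1$ be large, and put $\epsilon=1/(4N)$ and $\eta=\epsilon^2/(2H^2)$.

The generators, with the dim part written first, are

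$$a_k=\Big(\eta(\mathbf 1+He_{v_k}),\ \ \mathbf 1+\epsilon\big(\theta_k+2\textstyle\sum_{i<k}\theta_i\big)\Big).$$

Here $v_1,\dots,v_N$ is an ordering of the dim pixels, and the $\theta_k$ are unit vectors of sum zero on the bright pixels. The generators are linearly independent and have equal total mass. Their bright entries lie in $[1/2,3/2]$. Put $K_j=\mathrm{cone}(a_1,\dots,a_j)$ and $K=K_N$.

At call $j\le N-1$, let $v_j$ be the unused dim pixel at which $\xi^j$ is smallest. We will answer with the minimizer $x=\sum_{k\le j}q_ka_k$ of $\Psi$ over $K_j$, and write $G^j=\nabla\Psi(x)$.

The vector $\theta_j$ is taken from the space $W_j$ of bright vectors orthogonal to $\mathbf 1,G^1,\dots,G^{j-1}$. This space has dimension at least $2N+1-j\ge j+3$.

**Lemma E.1.** *A unit vector $\theta_j\in W_j$ can be chosen so that $\langle G^j,\theta_j\rangle\ge c\,\epsilon q_j$, where $c=\phi''(3b/2)$ and $b=\sum_kq_k$.*

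*Proof.* By strict convexity and coercivity, the minimizing coefficients $q$ are unique and depend continuously on $\theta_j$. Choose $\theta$ on the unit sphere of $W_j$ so that the minimum of $\Psi$ over $K_j$ is as large as possible. Let $x$, $q$ and $G$ correspond to this choice.

Suppose $q_j=0$. If $\langle G,\theta\rangle<0$, replace $\theta$ by $-\theta$. This increases $\langle G,a_j\rangle$, so $x$ stays optimal, and the claim holds.

Now suppose $q_j>0$, and let $Q=\nabla^2\Psi(x)$. There is a unit vector $\zeta\in W_j$ orthogonal to the $j+2$ vectors $\theta,G,Qa_1,\dots,Qa_j$. Replace $\theta$ by $\theta\cos\tau+\zeta\sin\tau$. The new minimizer has coefficients $q(\tau)\to q$ as $\tau\to0$. It equals $x+\delta$, where

$$\delta=p+\epsilon q_j(\tau)\big(\zeta\sin\tau-\theta(1-\cos\tau)\big),\qquad p=\sum_{k\le j}(q_k(\tau)-q_k)a_k.$$

Optimality of $x$ gives $\langle G,p\rangle\ge0$. Hence

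$$\langle G,\delta\rangle\ge-\tfrac12\tau^2\epsilon q_j\langle G,\theta\rangle+o(\tau^2).$$

Since $\zeta^TQp=0$ and $\zeta^TQ\zeta\ge c$, Cauchy–Schwarz gives

$$\delta^TQ\delta\ge\frac{(\zeta^TQ\delta)^2}{\zeta^TQ\zeta}\ge c\,\epsilon^2q_j^2\tau^2+o(\tau^2).$$

By the choice of $\theta$,

$$0\ge\Psi(x+\delta)-\Psi(x)=\langle G,\delta\rangle+\big(\tfrac12+o(1)\big)\delta^TQ\delta.$$

Divide by $\tau^2$ and let $\tau\to0$. ∎

After the last call, let $\theta_N$ be any unit vector of $W_N$. Fix $k>j$. All $\theta_i$ with $i>j$ are orthogonal to $G^j$. Also, $\phi''(\eta b)\le2c/\eta$ for both kernels. The choice of $v_j$ therefore gives

$$G^j_{v_k}-G^j_{v_j}\ge\phi'(\eta b)-\phi'(\eta b+\eta Hq_j)\ge-2cHq_j.$$

Consequently,

$$\langle G^j,a_k-a_j\rangle=\eta H(G^j_{v_k}-G^j_{v_j})+\epsilon\langle G^j,\theta_j\rangle\ge cq_j(\epsilon^2-2\eta H^2)=0.$$

Since $\langle G^j,a_j\rangle\ge0$, every answer is also optimal over $K$. In particular, the output $x$ lies in $K_{N-1}$.

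If $x=0$, its error is infinite. Otherwise, compare $x$ with the multiple of $\sum_ka_k$ that has the same total mass. This gives

$$f(x)-f_*\ge N\log(H/N)-(N-1)\log(1+H)-n\log3.$$

The right side does not depend on the run, and it tends to infinity with $H$. ∎

### Proof of Proposition 6.2

Let $F(p)=\frac1m\sum_{l\in V}\log p_l$ on $\mathcal P$, and let $D(p)=\max_{\mathcal P}F-F(p)$. Then $f(mp)-f_*=mD(p)$.

After normalization, an entropy call with $\xi=-\lambda g$ maximizes $\langle g,\cdot\rangle$ over $\mathcal P$ to within $(\log n)/\lambda$. The first call returns a positive point, which gives a positive lower bound on the maximum of each coordinate. With $m$ further calls, we maximize each coordinate in $V$ to within a factor $2$. The average $p$ of these $m$ answers has $D(p)\le\log(2m)$.

Now let $g_l=1/(mp_l)$ on $V$, and let $g_l=0$ elsewhere. By Jensen's inequality, $\max_{\mathcal P}\langle g,\cdot\rangle\ge e^{D(p)}\ge1$. One call thus gives $z\in\mathcal P$ with

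$$\Gamma:=\langle g,z\rangle\ge e^{D(p)-\varepsilon/2}.$$

If $\Gamma\le e^{\varepsilon/2}$, stop, because $D(p)\le\varepsilon$. Otherwise, put $\tau=1-1/\Gamma$ and $p^+=(p+\tau z/m)/(1+\tau/m)$. Then

$$m\big(F(p^+)-F(p)\big)\ge\sum_{l\in V}\log(1+\tau g_lz_l)-\tau\ge\log\Gamma-1+1/\Gamma.$$

Here $\log\Gamma\ge D'/2$, where $D'=\max(D(p),\varepsilon)$. So each step decreases $D$ by $\Omega(\min(D',D'^2)/m)$. The method reaches $D\le1$ in $O(m\log\log(3m))$ steps, and it stops after $O(m/\varepsilon)$ more. ∎
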